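# Many-Objective Multi-Solution Transport from Sampled Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Many-objective multi-solution transport (MosT) trains $m$ models for $n\gg m$ objectives by alternating optimal transport with multi-gradient descent. Its known $O(\nu/T)$ guarantee for $\nu$-smooth losses requires all $nm$ losses in every iteration. We obtain the same rate from a sample of objectives whose size does not depend on $n$. The guarantee concerns the exact optimal plan on all $n$ objectives, which the algorithm never computes, and it holds for arbitrary nonnegative smooth losses.

If the gradients of different objectives differ by at most $G$, then for uniform marginals $O(m\min\{n,1+m^3G^2/\epsilon^2\}\nu\Delta/\epsilon^2)$ evaluations suffice, where $\Delta$ is the initial gap. This bound holds for a stationarity notion stronger than Pareto stationarity. For that notion we prove a lower bound of $\Omega(m\min\{n,mG^2/\epsilon^2\}\nu\Delta/\epsilon^2)$ against all randomized algorithms. The bounds match for every fixed $m\ge2$, and they match in all parameters when $n\le mG^2/\epsilon^2$.

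## 1 Introduction

When a few models must serve many clients, tasks or examples, training has to decide which model serves which objective. Li et al. (2024) make this decision by optimal transport (OT). Their method, MosT, matches $n$ objectives to $m$ models under prescribed marginals, and updates each model by the multi-gradient descent algorithm (MGDA). Their main theorem bounds the average squared MGDA direction by $O(\nu/T)$ after $T$ iterations.

That theorem is a full-batch result. Each iteration evaluates every objective at every model, so the cost grows with the very parameter that the method is meant to scale. Sampling objectives raises two difficulties. The marginal constraints couple all objectives, so the plan of a sample is a biased estimate of the full plan. MGDA is also sensitive to individual mistakes: one wrongly assigned gradient can put the origin in the convex hull and stop a model that is far from stationary.

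This leads to our question: *can a method reach stationarity for the exact transport plan without reading most of the objectives, and how many evaluations does it need?*

We answer the first part with **MosT-S**, which samples objectives and then *screens* them. To update model $j$, it solves the sampled OT problem with slightly less capacity for $j$ and slightly more for every other model. With high probability, each objective that stays with $j$ also belongs to $j$ in the full plan, and little mass is discarded. Neither fact requires separation between objectives, bounded losses or stability of the matching.

For the second part, we construct instances in which every model must repeatedly search for the objectives that prefer it. When $n\le mG^2/\epsilon^2$, any algorithm needs the equivalent of $\Omega(\nu\Delta/\epsilon^2)$ passes over the whole $n\times m$ cost matrix, although the plan itself is sparse.

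The table lists the results for uniform marginals, constant success probability and $G\ge\epsilon$. Here $F_0$ is the initial transport cost, and the residuals $\mathcal P\le\mathcal W$ are defined in Section 4.

| Result | Losses | Quantity made $\le\epsilon^2$ | Evaluations |
|---|---|---|---|
| Li et al. (2024) | smooth | $\sum_j\beta_j\Vert d_j\Vert^2$, at most $\mathcal P/n^2$ | $O(nm\,\nu\Delta/\epsilon^2)$ |
| Theorem 1 | smooth, nonnegative | $\mathcal P$ or $\mathcal W$ | $\tilde O(m^4(\nu F_0)^3/\epsilon^6)$ |
| Corollary 1 | smooth, heterogeneity $G$ | $\mathcal W$ | $O(m\min\{n,m^3G^2/\epsilon^2\}\nu\Delta/\epsilon^2)$ |
| Theorem 3 | smooth, heterogeneity $G$ | $\mathcal W$ | $\Omega(m\min\{n,mG^2/\epsilon^2\}\nu\Delta/\epsilon^2)$ |

## 2 Related Work

**Single-Solution MOO.** In multi-objective optimization (MOO), MGDA (Fliege and Svaiter, 2000; Désidéri, 2012) has an $O(1/T)$ non-convex rate (Fliege et al., 2019). Chen (2026) gives improved rates for its stochastic version, which samples data but still estimates a gradient of every objective. For a single average of $n$ smooth losses, variance reduction lowers the leading cost to order $\sqrt n\,\nu\Delta/\epsilon^2$, and this is optimal (Fang et al., 2018; Peng et al., 2026). Theorem 3 shows that this saving disappears under transport.

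**Multi-Solution MOO.** The closest result is Theorem 1 of Li et al. (2024). Ding et al. (2024) prove a full-batch $O(1/T)$ rate for sum-of-minimum optimization, which has no capacity constraints. Our residual $\mathcal W$ is the transport analogue of theirs. Lin et al. (2025) and Guo et al. (2026) study other formulations in which a few models cover many objectives. Luo and Mixon (2025) analyze the alternation with OT for balanced $k$-means.

**Transport from Samples.** Fatras et al. (2020) study mini-batch OT as an objective in its own right. Boïté et al. (2026) and Jeon (2026) quantify the error of the expected batch plan for Gaussian or log-concave sources. Le (2026) studies the convergence of empirical subgradients of transport objectives.

Our Proposition 1 is a discrete form of the exchange-graph argument of Bansil and Kitagawa (2022), who also prove a one-sided monotonicity of cells. Tightening capacities in a sampled linear program is familiar from online allocation (Agrawal et al., 2014). We use these ideas to certify MGDA directions for a plan that is never observed.

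**Lower Bounds.** We follow the chain method of Carmon et al. (2020), and the idea of making each link expensive to discover from Arjevani et al. (2023). In the latter work the expense comes from gradient noise. Here the oracle is exact, every loss is smooth, and the expense comes from the assignment.

## 3 MosT-S: Transport with Sampling and Screening

Let $L_1,\dots,L_n:\mathbb R^d\to\mathbb R$ be $\nu$-smooth, meaning that their gradients are $\nu$-Lipschitz. Let $\alpha\in\mathbb R^n$ and $\beta\in\mathbb R^m$ be positive probability vectors, and put $\beta_*=\min_j\beta_j$. For models $\theta=(\theta_1,\dots,\theta_m)$, the transport cost is
$$
F(\theta)=\min_{\Gamma\in\Omega}\sum_{i,j}\Gamma_{ij}L_i(\theta_j),\qquad
\Omega=\{\Gamma\ge0:\Gamma\mathbf 1=\alpha,\ \Gamma^\top\mathbf 1=\beta\}.
$$
We write $F_0=F(\theta^0)$ and let $\Delta>0$ be an upper bound on $F_0-\inf F$. One *evaluation* returns the value and gradient of one loss at one point.

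Ties are broken lexicographically. Given $\theta$, associate with a matrix $P$ the vector
$$
\mathbf c(P)=\Big(\sum_{i,j}P_{ij}L_i(\theta_j),\ P_{11},P_{12},\dots,P_{nm}\Big).
$$
Call $P\ge0$ *canonical* if it has the lexicographically smallest $\mathbf c(P)$ among nonnegative matrices with its row and column sums. For given marginals, the canonical plan is unique and is an optimal vertex. Computing it requires costs only in rows of positive mass. We denote the canonical plan in $\Omega$ by $\Gamma(\theta)$.

### 3.1 Algorithm for MosT-S

For a margin $\rho\in[0,1/2]$, define the probability vectors
$$
\beta^{(j)}=(1+\rho\beta_*)\beta-\rho\beta_*\mathbf e_j,\qquad j\in[m],
$$
where $\mathbf e_j$ is the $j$-th coordinate vector.

> **Algorithm 1 (MosT-S).** Input: $\theta^0$, batch size $b$, margin $\rho$.
>
> For $t=0,\dots,T-1$:
>
> 1. Draw $b$ objectives independently from $\alpha$, with empirical distribution $\hat\alpha$. Evaluate each draw at all $m$ models.
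> 2. For each $j$, compute the canonical plan $Q^{(j)}$ with marginals $\hat\alpha$ and $\beta^{(j)}$. Set $\hat g_j=\sum_iQ^{(j)}_{ij}\nabla L_i(\theta_j^t)/\beta^{(j)}_j$.
> 3. Choose the directions by one of two rules.
>    - *MGDA rule:* $u_j$ is the minimum-norm point of $\operatorname{conv}\{\nabla L_i(\theta^t_j):Q^{(j)}_{ij}>0\}$.
>    - *Mean rule:* $u_j=\hat g_j$.
> 4. Set $\theta_j^{t+1}=\theta_j^t-u_j/(2\nu)$ for all $j$.

An iteration makes $mb$ evaluations and solves at most $m$ OT problems of size at most $b\times m$. The MGDA rule gives common descent for the retained objectives. The mean rule corresponds to the linearized variant in the ablations of Li et al.

### 3.2 Extension to Regularized Transport

Li et al. also allow the penalty $\tau R(\Gamma)$, where $\tau\ge0$ and $R(\Gamma)=-\sum_i\max_j\Gamma_{ij}\ge-1$.

Suppose that $\alpha$ is uniform and every $n\beta_j$ is an integer. Integrality of the transportation polytope gives $R(\Gamma(\theta))=-1$. Hence $\Gamma(\theta)$ is optimal for every $\tau$, and every regularized optimum is an unregularized optimum. Our results then apply for all $\tau$.

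For general marginals, a vertex has at most $n+m-1$ positive entries, so it splits at most $m-1$ rows. Thus $\Gamma(\theta)$ solves the regularized problem up to $\tau(m-1)\|\alpha\|_\infty$.

## 4 Properties of MosT-S

We measure stationarity on all $n$ objectives, whether or not they were sampled.

**Definition 1 (Residuals).** For $\Gamma\in\Omega$, let $g_j=\beta_j^{-1}\sum_i\Gamma_{ij}\nabla L_i(\theta_j)$. The *Pareto residual* and the *weighted residual* are
$$
\mathcal P=\sum_j\beta_j\operatorname{dist}\big(0,\operatorname{conv}\{\nabla L_i(\theta_j):\Gamma_{ij}>0\}\big)^2,\qquad
\mathcal W=\sum_j\beta_j\|g_j\|^2.
$$
Their values at $(\theta^t,\Gamma(\theta^t))$ are written $\mathcal P_t$ and $\mathcal W_t$.

Up to sign, the direction $d_j$ of Li et al. is the minimum-norm convex combination of the vectors $\Gamma_{ij}\nabla L_i(\theta_j)$. We take this combination over $\Gamma_{ij}>0$, since a zero entry would force $d_j=0$. Appendix A shows that
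$$
\sum_j\beta_j\|d_j\|^2\le\|\alpha\|_\infty^2\,\mathcal P\le\|\alpha\|_\infty^2\,\mathcal W. \tag{1}
$$
For uniform $\alpha$, a bound on either residual therefore bounds their quantity with an extra factor $n^{-2}$.

**Proposition 1 (One-Sided Stability; cf. Bansil and Kitagawa, 2022).** Fix $\theta$.

1. A nonnegative matrix supported within the support of a canonical matrix is canonical.
2. If $P,Q$ are canonical, with equal row sums and with column sums $a,a'$, then for every $j$,
$$
\sum_i(Q_{ij}-P_{ij})_+\le\sum_{j'\ne j}(a_{j'}-a'_{j'})_+ .
$$

In particular, a model gains no objective when all the other capacities increase.

### 4.1 Convergence

For a failure probability $\delta\in(0,1)$ and a margin $\rho>0$, we use batches with
$$
b\ge3\beta_*^{-3}\rho^{-2}\log(2mT/\delta). \tag{2}
$$

**Theorem 1 (Convex and Non-Convex).** Let each $L_i$ be nonnegative and $\nu$-smooth. Run Algorithm 1 with $\rho=\delta/(64T)$ and $b$ satisfying (2). With probability at least $1-\delta$, all iterates have $F(\theta^t)\le2F_0$, and
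$$
\frac1T\sum_{t<T}\mathcal P_t\le\frac{8\nu F_0}{T}\quad\text{(MGDA rule)},\qquad
\frac1T\sum_{t<T}\mathcal W_t\le\frac{20\nu F_0}{T}\quad\text{(mean rule)}.
$$

Neither the rate nor the batch size depends on $n$ or $d$. The proof is in Appendix B. Its main step labels each sampled objective with a model drawn from its row of the unknown plan $\Gamma(\theta^t)$. The labelled sample $P$ is canonical, and Proposition 1 gives, with high probability,
$$
Q^{(j)}_{ij}\le P_{ij}\quad\text{for all }i,j. \tag{3}
$$
Every sampled MGDA direction is then a convex combination of gradients that the full plan assigns to that model.

**Bounded heterogeneity.** The batch size in Theorem 1 is quadratic in $T$, up to a logarithm. A linear batch size suffices under the following condition.

**Assumption 1.** $\|\nabla L_i(x)-\nabla L_{i'}(x)\|\le G$ for all $i,i'$ and $x$.

**Theorem 2 (Bounded Heterogeneity).** Let the losses be $\nu$-smooth and satisfy Assumption 1.

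(a) Use the mean rule with $\rho=0$ and any $b$. Evaluations may return exact values with independent unbiased gradients of variance at most $\sigma^2$, in which case repeated draws are averaged. Then
$$
\frac1T\sum_{t<T}\mathbb E\,\mathcal W_t\le\frac{8\nu\Delta}{T}+\frac{6V}{b},\qquad V=2\beta_*^{-3}G^2+m\sigma^2 .
$$

(b) Use the MGDA rule with exact gradients, $\rho\in(0,1/2]$ and $b$ satisfying (2). With probability at least $1-\delta$,
$$
\frac1T\sum_{t<T}\mathcal P_t\le\frac{4\nu\Delta}{T}+\frac{64\rho^2G^2}{\delta}.
$$

### 4.2 Optimality

Stationarity alone permits collapse: one can place all models at a stationary point of $\sum_i\alpha_iL_i$ and use the plan $\alpha\beta^\top$. We therefore also require that the cost has not grown by more than $\Delta$. Every method that decreases $F$ meets this requirement.

**Definition 2.** The models $\theta$ form an *$\epsilon$-solution* if $F(\theta)\le F_0+\Delta$ and $\mathcal W\le\epsilon^2$ for some optimal plan at $\theta$.

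**Corollary 1.** Let the marginals be uniform, let Assumption 1 hold, and let $\epsilon^2\le\nu\Delta$. An $\epsilon$-solution can be found with probability at least $3/4$ using
$$
O\Big(m\min\Big\{n,\ 1+\frac{m^3G^2}{\epsilon^2}\Big\}\frac{\nu\Delta}{\epsilon^2}\Big)
$$
exact evaluations.

The output consists of the models. Writing down their full plan takes one further pass of $nm$ evaluations.

**Theorem 3 (Lower Bound).** There are absolute constants $c,C>0$ with the following property. Let $m\ge2$ divide $n$, let the marginals be uniform, and suppose that
$$
\nu\Delta\ge C\epsilon^2,\qquad \min\{n/m,\ G^2/\epsilon^2\}\ge C\log(\nu\Delta/\epsilon^2).
$$
There exist a dimension, an initial point and a distribution over nonnegative $\nu$-smooth losses that satisfy Assumption 1, $F_0-\inf F\le\Delta$ and $F_0\le(\Delta+G^2/\nu)/2$. On this distribution, every randomized algorithm making at most
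$$
c\,m\min\Big\{n,\ \frac{mG^2}{\epsilon^2}\Big\}\frac{\nu\Delta}{\epsilon^2}
$$
evaluations returns an $\epsilon$-solution with probability at most $1/4$.

The proof is in Appendix C. Within the stated range, the theorem has three consequences.

- For $n\le mG^2/\epsilon^2$, the complexity is $\Theta(nm\,\nu\Delta/\epsilon^2)$ with absolute constants.
- For fixed $m\ge2$, it is $\Theta(\min\{n,G^2/\epsilon^2\}\,\nu\Delta/\epsilon^2)$.
- Under the assumptions of Theorem 1 alone, the best exponent of $1/\epsilon$ in a bound independent of $n$ lies between $4$ and $6$. The lower bound follows by taking $G^2=\nu\Delta$.

**Noisy gradients.** With noise, the order $\epsilon^{-4}$ given by Theorem 2(a) is optimal even for $\mathcal P$. If all losses equal $f$, then $\mathcal P=\sum_j\beta_j\|\nabla f(\theta_j)\|^2$. For $\epsilon\le c\sqrt{\nu\Delta}$, reaching $\mathbb E\|\nabla f\|\le\epsilon$ takes $\Omega(\sigma^2\nu\Delta/\epsilon^4)$ noisy evaluations in the worst case, even with exact values (Arjevani et al., 2023, Theorem 3).

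## 5 Conclusion

The $O(\nu/T)$ guarantee for MosT can be attained for the exact transport plan at a cost independent of the number of objectives. Under bounded heterogeneity, the resulting complexity is optimal for every fixed number $m\ge2$ of models.

Several questions remain. For large $n$, our bounds differ by a factor of $m^2$, and without Assumption 1 the optimal exponent is undetermined. Theorem 3 concerns $\mathcal W$; with exact gradients we have no matching lower bound for $\mathcal P$. Our analysis also uses exact loss values, fixed marginals and one update per batch.

## References

- Agrawal, S., Wang, Z., and Ye, Y. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 2014.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Programming*, 2023.
- Bansil, M. and Kitagawa, J. Quantitative stability in the geometry of semi-discrete optimal transport. *IMRN*, 2022. arXiv:2002.02022.
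- Boïté, S., Delon, J., and Nadjahi, K. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Programming*, 2020.
- Chen, L. Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI. arXiv:2607.18174, 2026.
- Désidéri, J.-A. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Mathématique*, 2012.
- Ding, L., Chen, Z., Wang, X., and Yin, W. Efficient algorithms for sum-of-minimum optimization. arXiv:2402.07070, 2024.
- Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- Fatras, K., Zine, Y., Flamary, R., Gribonval, R., and Courty, N. Learning with minibatch Wasserstein: Asymptotic and gradient properties. *AISTATS*, 2020.
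- Fliege, J. and Svaiter, B. F. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 2000.
- Fliege, J., Vaz, A. I. F., and Vicente, L. N. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.*, 2019.
- Guo, P., Zhang, T., Lin, X., Li, X., Tang, Z.-R., and Zhang, Q. Few-for-many personalized federated learning. arXiv:2603.11992, 2026.
- Jeon, J. Sharp error asymptotics for expected batch optimal transport plans: The semidiscrete case. arXiv:2612.01230, 2026.
- Le, T. Convergence of empirical subgradients for optimal transport-based objectives. arXiv:2605.28134, 2026.
- Li, Z., Li, T., Smith, V., Bilmes, J., and Zhou, T. Many-objective multi-solution transport. arXiv:2403.04099, 2024.
- Lin, X., et al. Few for many: Tchebycheff set scalarization for many-objective optimization. *ICLR*, 2025.
- Luo, W. and Mixon, D. G. BalLOT: Balanced $k$-means clustering with optimal transport. arXiv:2512.05926, 2025.
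- Peng, Y., Tang, Z., and Jia, W. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

## A Background on MGDA and Transport Plans

**Proof of (1).** Let $\lambda$ be convex weights on $\{i:\Gamma_{ij}>0\}$, and set $s=\sum_i\lambda_i/\Gamma_{ij}\ge1/\|\alpha\|_\infty$. The convex weights $\lambda_i'=\lambda_i/(s\Gamma_{ij})$ satisfy
$$
\sum_i\lambda'_i\Gamma_{ij}\nabla L_i(\theta_j)=s^{-1}\sum_i\lambda_i\nabla L_i(\theta_j).
$$
Minimizing over $\lambda$ gives the first inequality. The second holds because $g_j$ lies in the convex hull defining $\mathcal P$. ∎

**Proof of Proposition 1.** A matrix $P\ge0$ is canonical exactly when it has the following property:

$(*)$ If $Z\ne0$ has zero row and column sums and is negative only on the support of $P$, then $\mathbf c(Z)$ is lexicographically positive.

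Indeed, these $Z$ are the feasible directions at $P$, and $\mathbf c$ is linear and injective. Shrinking the support preserves $(*)$, which proves part 1.

For part 2, form a flow between columns and rows. Send $(P_{ij}-Q_{ij})_+$ from column $j$ to row $i$, and $(Q_{ij}-P_{ij})_+$ from row $i$ to column $j$. The flow is conserved at rows, and column $j$ has net outflow $a_j-a'_j$.

Suppose there were a simple directed cycle. Give $Z$ the entry $-1$ on its column-to-row arcs and $+1$ on its row-to-column arcs. Then $(*)$ applies to $Z$ at $P$ and to $-Z$ at $Q$, a contradiction.

The flow is therefore acyclic. It decomposes into simple paths, with total weight $(a_{j'}-a'_{j'})_+$ starting at column $j'$. Each path enters column $j$ at most once, and paths starting at $j$ never enter it. The total flow entering $j$ is $\sum_i(Q_{ij}-P_{ij})_+$, which proves part 2. ∎

At iteration $t$, let $g_j$ refer to $\Gamma(\theta^t)$, and put
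$$
e_j=\hat g_j-g_j,\qquad E_t=\sum_j\beta_j\|e_j\|^2,\qquad U_t=\sum_j\beta_j\|u_j\|^2.
$$

**Lemma 1 (Descent).** Under either rule,
$$
F(\theta^{t+1})\le F(\theta^t)-\frac{U_t}{4\nu}+\frac{E_t}{2\nu}. \tag{4}
$$
Under the mean rule, also $\mathcal W_t\le2U_t+2E_t$.

*Proof.* Both rules satisfy $\langle u_j,\hat g_j\rangle\ge\|u_j\|^2$. For MGDA this is the optimality condition of the minimum-norm point, because $\hat g_j$ lies in the hull. Hence
$$
\langle u_j,g_j\rangle\ge\|u_j\|^2-\|u_j\|\|e_j\|\ge\tfrac34\|u_j\|^2-\|e_j\|^2.
$$
The plan $\Gamma(\theta^t)$ remains feasible, so smoothness gives
$$
F(\theta^{t+1})\le F(\theta^t)+\sum_j\beta_j\Big(-\frac{\langle u_j,g_j\rangle}{2\nu}+\frac{\|u_j\|^2}{8\nu}\Big).
$$
Together these prove (4). The last claim follows from $g_j=u_j-e_j$. ∎

## B Convergence Proofs

### B.1 One Iteration

Condition on the past and write $\Gamma=\Gamma(\theta^t)$. For the analysis only, give each drawn index $i$ an independent label $j$ with probability $\Gamma_{ij}/\alpha_i$. The resulting pairs are independent with law $\Gamma$.

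Let $P$ be their empirical distribution. Its row sums are $\hat\alpha$, and we call its column sums $\tilde\beta$. By part 1 of Proposition 1, $P$ is canonical.

Set $w_{ij}=\nabla L_i(\theta_j^t)-g_j$ and $v_j=\sum_i\Gamma_{ij}\|w_{ij}\|^2$. Since $\sum_i\Gamma_{ij}w_{ij}=0$,
$$
\mathbb E\Big\|\sum_iP_{ij}w_{ij}\Big\|^2=\frac{v_j}{b}. \tag{5}
$$
With exact gradients, the error decomposes as
$$
\beta_j^{(j)}e_j=\sum_iP_{ij}w_{ij}-\sum_i\big(P_{ij}-Q^{(j)}_{ij}\big)w_{ij}. \tag{6}
$$
Let $\mathcal A_t$ be the event that $\tilde\beta_j\le(1+\rho\beta_*)\beta_j$ for every $j$.

**Lemma 2 (Screening).** Suppose that gradients are exact, $\rho\in(0,1/2]$ and (2) holds. Conditionally on the past:

1. $\Pr(\mathcal A_t)\ge1-\delta/(2T)$.
2. On $\mathcal A_t$, the MGDA rule satisfies $\mathcal P_t\le U_t$.
3. For nonnegative losses, $\mathbb E[E_t\mathbf 1_{\mathcal A_t}]\le32\rho\nu F(\theta^t)$.
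4. Under Assumption 1, $\mathbb E[E_t\mathbf 1_{\mathcal A_t}]\le16\rho^2G^2$.

*Proof.* The multiplicative Chernoff bound and a union bound give $\Pr(\mathcal A_t^c)\le m\exp(-b\rho^2\beta_*^3/3)$. This proves part 1.

On $\mathcal A_t$ we have $\tilde\beta_{j'}\le\beta^{(j)}_{j'}$ for all $j'\ne j$, so Proposition 1 gives (3). In particular, $Q^{(j)}_{ij}>0$ implies $\Gamma_{ij}>0$, which proves part 2.

By (3), the coefficients in the last sum of (6) are nonnegative. Their total is $\tilde\beta_j-\beta_j^{(j)}\le\rho\beta_*$. By Cauchy–Schwarz, that sum has squared norm at most $\rho\beta_*\sum_iP_{ij}\|w_{ij}\|^2$. Using (5), $\beta_j^{(j)}\ge\beta_j/2$ and $1/b\le\rho\beta_*$, we obtain
$$
\mathbb E[E_t\mathbf 1_{\mathcal A_t}]\le\sum_j\frac8{\beta_j}\Big(\frac{v_j}b+\rho\beta_*v_j\Big)\le16\rho\sum_jv_j .
$$
A nonnegative $\nu$-smooth function satisfies $\|\nabla L_i\|^2\le2\nu L_i$, as one gradient step of size $1/\nu$ shows. Thus $\sum_jv_j\le\sum_{i,j}\Gamma_{ij}\|\nabla L_i(\theta_j^t)\|^2\le2\nu F(\theta^t)$, proving part 3.

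Under Assumption 1, $\|w_{ij}\|\le G$. The last sum in (6) then has norm at most $\rho\beta_*G$, so
$$
\mathbb E[E_t\mathbf 1_{\mathcal A_t}]\le\sum_j\frac8{\beta_j}\Big(\frac{\beta_jG^2}b+\rho^2\beta_*^2G^2\Big)\le8G^2\Big(\frac mb+\rho^2\Big).
$$
Since $m\le1/\beta_*$, condition (2) gives $m/b\le\rho^2$. This proves part 4. ∎

### B.2 Non-Convex and Smooth Cases

**Proof of Theorem 1.** Let $I_t$ be the indicator of $\mathcal A_t\cap\{F(\theta^t)\le2F_0\}$. Lemma 2 gives
$$
\mathbb E\sum_{t<T}I_tE_t\le64\rho T\nu F_0=\delta\nu F_0.
$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ all the events $\mathcal A_t$ occur and $\sum_tI_tE_t\le2\nu F_0$.

Work on this event. If $F(\theta^s)\le2F_0$ for all $s\le t$, then $I_0=\dots=I_t=1$, and (4) gives
$$
F(\theta^{t+1})\le F_0+\frac1{2\nu}\sum_{s\le t}E_s\le2F_0 .
$$
By induction every $I_t$ equals one, so $\sum_tE_t\le2\nu F_0$. Summing (4) now gives $\sum_tU_t\le8\nu F_0$. Part 2 of Lemma 2 completes the MGDA case. For the mean rule, Lemma 1 gives $\sum_t\mathcal W_t\le20\nu F_0$. ∎

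### B.3 Bounded Heterogeneity

**Proof of Theorem 2.** Summing (4) gives
$$
\sum_{t<T}U_t\le4\nu\Delta+2\sum_{t<T}E_t. \tag{7}
$$

(a) With $\rho=0$, all the plans $Q^{(j)}$ equal one plan $Q$. Applying Proposition 1 in both directions gives $\sum_i|P_{ij}-Q_{ij}|\le\|\tilde\beta-\beta\|_1$. By Cauchy–Schwarz,
$$
\mathbb E\|\tilde\beta-\beta\|_1^2\le\sum_j\frac{\mathbb E(\tilde\beta_j-\beta_j)^2}{\beta_j}=\frac{m-1}b .
$$
Gradient noise adds a term to (6) that is centered given the draws and labels. Since $Q_{ij}\le\hat\alpha_i$, its second moment is at most
$$
\sum_{i:\hat\alpha_i>0}\frac{Q_{ij}^2\sigma^2}{b\hat\alpha_i}\le\frac{\beta_j\sigma^2}b.
$$
Combining these estimates with (5),
$$
\mathbb EE_t\le\frac1b\Big(2mG^2+2(m-1)G^2\sum_j\beta_j^{-1}+m\sigma^2\Big)\le\frac Vb. \tag{8}
$$
The last step uses $m\le\sum_j\beta_j^{-1}\le m/\beta_*$ and $m\le1/\beta_*$. Now apply (7) and $\mathcal W_t\le2U_t+2E_t$.

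(b) By Lemma 2 and Markov's inequality, with probability at least $1-\delta$ all the events $\mathcal A_t$ occur and $\sum_tE_t\le32T\rho^2G^2/\delta$. Apply (7) and $\mathcal P_t\le U_t$. ∎

**Proof of Corollary 1.** In Theorem 2(a), take $T=\lceil80\nu\Delta/\epsilon^2\rceil$ and $b=1+\lceil4TV/(\nu\Delta)\rceil$, where $V=2m^3G^2$. Return a uniformly random iterate. Its expected weighted residual is at most $\epsilon^2/8$.

By (4), its cost exceeds $F_0$ by at most $\sum_tE_t/(2\nu)$, and by (8) this has mean at most $\Delta/8$. Two applications of Markov's inequality give success probability at least $3/4$, using $mbT$ evaluations.

If $b>n$, replace $\hat\alpha$ by $\alpha$ instead. Then $E_t=0$, and the same conclusion holds with $nmT$ evaluations. ∎

## C Proof of the Lower Bound

Each model must pass through $N$ stages. At each stage a hidden set of objectives, the *key*, prefers that model. Transport assigns most of the key to the model, and stationarity records this assignment in a vector $z$. The record unlocks the next stage. An algorithm, however, has to search for the key.

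### C.1 The Instance

Fix integers $N,r\ge1$, put $\Lambda=2^{16}$ and $k=\Lambda r$, and assume $n\ge2km$.

There are $km$ *free types*, indexed by $\mathcal I=[r]\times[\Lambda m]$, each with $\lfloor n/(2km)\rfloor$ identical objectives. Their total mass $\phi$ lies in $[1/4,1/2]$. The remaining objectives form $m$ equal groups of *anchors*.

A model is a triple $(x,z,y)$ with $x=(x_1,\dots,x_N)\in(\mathbb R^D)^N$, $z\in\mathbb R^{\mathcal I}$ and $y\in\mathbb R$. For each $j\in[m]$ and $t\in[N]$, draw independently:

- an index $J_{jt}$, uniform in $[D]$;
- a key $S_{jt}\subset\mathcal I$, consisting of one independent uniform element from each of the $r$ rows of $\mathcal I$.

Fix a $C^\infty$ function $\psi$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has positive derivative on $(0,1)$. Define
$$
\xi_{jt}=2(x_t)_{J_{jt}}-\sqrt{1+\|x_t\|^2},\qquad \omega_{jt}=\tfrac\pi2\psi(\xi_{jt}-1),
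$$
$$
a_{jt}=\cos^2\omega_{jt}\prod_{s<t}\sin^2\omega_{js},\qquad f_{jl}=\sum_ta_{jt}\mathbf 1\{l\in S_{jt}\},
$$
$$
\kappa_{jt}(z)=\psi\big(12-10\|z\|^2\big)\;\psi\Big(2-\frac{2000}r\sum_{l\in S_{jt}}(\sqrt k\,z_l-1)^2\Big).
$$
The weights $a_{jt}$ select the first unfinished stage, and $\kappa_{jt}$ tests whether $z$ records its key. Since $k/r=\Lambda$, the gradient and Hessian of $\kappa_{jt}$ are bounded by absolute constants.

Choose absolute constants $\gamma\in(0,1]$ and $B$ such that
$$
\gamma\sup\|\nabla\kappa_{jt}\|\le\frac1{2\Lambda},\qquad
\frac B3\min_{1\le\xi\le2}\psi'(\xi/3)\ge2+\pi(1+\Lambda)\|\psi'\|_\infty. \tag{9}
$$
For $Y\ge N$, put $\chi_j(y)=\psi(2-4|y/Y-j|)$, $\ell(u)=\sqrt{1+u^2}-1$ and $\operatorname{pen}(x_t)=\frac12(\|x_t\|-4)_+^2$. All losses share the term
$$
H=\tfrac12\|z\|^2+\sum_t\operatorname{pen}(x_t)-\sum_j\chi_j\sum_t\big[B\psi(\xi_{jt}/3)+\gamma a_{jt}\kappa_{jt}\tanh\xi_{jt}\big].
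$$
The losses are
$$
H-\phi^{-1}\Big(\sqrt k\,z_l+\Lambda^2\sum_j\chi_jf_{jl}\Big)\quad\text{(free type }l),\qquad
H+Y\ell(y/Y-j)\quad\text{(anchor group }j).
$$
The initial models are $\theta_j^0=(0,0,jY)$. We write $\theta_j=(x^j,z^j,y^j)$. Given a plan, $p_{jl}\in[0,1]$ denotes the fraction of type $l$ sent to model $j$.

**Lemma 3 (Regularity).** For an absolute constant $C_0$, every loss is $C_0$-smooth and at least $-C_0(N+r)/2$, and Assumption 1 holds with $G=C_0\sqrt r$. Moreover, $F(\theta^0)\le0$ and
$$
F(\theta)\ge\frac1{4m}\sum_j\|z^j\|^2+\frac Y{2m}\sum_{j'}\min_j\ell(y^j/Y-j')-C_0N. \tag{10}
$$

*Proof.* Suppress $j$, and consider the unit vector
$$
\Psi(\omega)=\bigotimes_{t=1}^N(\cos\omega_t,\sin\omega_t).
$$
The vectors $\Psi$, $\partial_t\Psi$ and $\partial_s\partial_t\Psi$ for $s<t$ are orthonormal, and $\partial_t^2\Psi=-\Psi$. Hence $\|\Psi'[v]\|=\|v\|$ and $\|\Psi''[v,v]\|\le\sqrt3\|v\|^2$.

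Index the coordinates of $\Psi$ by binary strings, with zero standing for the cosine. Then $a_t$ is the sum of the squared coordinates whose first zero is at position $t$. By Cauchy–Schwarz, the derivatives in $\omega$ satisfy
$$
\sum_ta_t\le1,\qquad \sum_t|a_t'[v]|\le2\|v\|,\qquad \sum_t|a_t''[v,v]|\le6\|v\|^2. \tag{11}
$$

Each $\xi_t$ depends on its own block $x_t$, with gradient norm at most $3$ and Hessian norm at most $1$. By (11) and the chain and product rules, $f_{jl}$ and $\sum_ta_{jt}\kappa_{jt}\tanh\xi_{jt}$ have value, gradient and Hessian of size $O(1)$. For $\sum_t\psi(\xi_{jt}/3)$, these sizes are $O(N)$, $O(\sqrt N)$ and $O(1)$.

The gates $\chi_j$ have supports with disjoint interiors, and their first two derivatives are $O(1/Y)$ and $O(1/Y^2)$. The function $\operatorname{pen}$ is convex and $1$-smooth, and $|\ell'|,|\ell''|\le1$. These facts prove the smoothness and heterogeneity bounds. The lower bound on each loss follows from $\frac12\|z\|^2-4\sqrt k|z_l|\ge-8k$.

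At each initial model $H=0$, so sending anchor group $j$ to model $j$ gives $F(\theta^0)\le0$.

In any plan, $\sum_lp_{jl}\le k/\phi\le4k$. The linear terms therefore contribute at least $-2\|z^j\|$ to the average loss of column $j$. Since $\frac12\|z\|^2-2\|z\|\ge\frac14\|z\|^2-4$ and each anchor group has mass at least $1/(2m)$, we obtain (10). ∎

**Lemma 4 (One Model per Chain).** Fix $\Delta'>0$, and let $Y$ be sufficiently large in terms of $m,N,r,\Delta'$. If $F(\theta)\le\Delta'$, then after relabelling the models, $|y^j/Y-j|\le1/4$ for all $j$. Moreover, every optimal plan sends anchor group $j$ entirely to model $j$.

*Proof.* The first claim follows from (10). That inequality also bounds every $\|z^j\|$ independently of $Y$.

The term $H(\theta_j)$ is constant within a column, so it does not affect optimality. Apart from this term, the costs of free objectives are bounded independently of $Y$.

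Suppose that anchors of total mass $s>0$ are misplaced. Send them to their own models, and restore the column sums by moving free mass at most $s$. The anchors save at least $sY(\ell(3/4)-\ell(1/4))$. For large $Y$ this exceeds the added cost of the free objectives, contradicting optimality. ∎

### C.2 Unfinished Chains Are Not Stationary

Call the keys *spread* if, for every $\mathcal J\subseteq[m]$ and every choice of stages $t_j$,
$$
\Big|\bigcup_{j\in\mathcal J}S_{jt_j}\Big|\ge r|\mathcal J|-2rm/\Lambda. \tag{12}
$$
It suffices to check $\mathcal J=[m]$, since removing a key cannot increase the number of repetitions.

For fixed stages, expose the $rm$ elements one at a time. Each repeats an earlier element with conditional probability at most $1/\Lambda$. A Chernoff bound and a union bound show that (12) fails with probability at most $N^me^{-rm/(3\Lambda)}$. This is at most $1/16$ when $r\ge3\Lambda\log(4N)$.

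**Lemma 5 (Large Residual).** There is an absolute $c_*>0$ with the following property. Suppose that the keys are spread and $\theta$ is as in Lemma 4. If $\xi_{jN}(x^j)\le0$ for all but at most $m/\Lambda$ models, then every optimal plan has $\mathcal W>c_*^2$.

*Proof.* By Lemma 4, $\sum_lp_{jl}=k$ for every $j$. Write $p_j(S)=\sum_{l\in S}p_{jl}$. With the plan and $y^j$ held fixed, the average loss of column $j$ is, up to a constant,
$$
\tfrac12\|z\|^2-\frac{\langle p_j,z\rangle}{\sqrt k}+\sum_t\operatorname{pen}(x_t)-\Phi_j,
$$
where
$$
\Phi_j=B\sum_t\psi(\xi_{jt}/3)+\sum_ta_{jt}\Big[\gamma\kappa_{jt}\tanh\xi_{jt}+\frac{\Lambda^2}kp_j(S_{jt})\Big].
$$
Its gradient is the $(x,z)$ part of $g_j$. Below, all quantities with index $j$ are evaluated at model $j$.

*Step 1: consequences of a small gradient.* The $z$ part of $g_j$ and (9) give
$$
\|z^j-p_j/\sqrt k\|\le\|g_j\|+\frac1{2\Lambda}. \tag{13}
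$$

Let $\mu_{jt}=\partial\Phi_j/\partial\xi_{jt}$. By (11), the second sum in $\Phi_j$ contributes at most $1+\pi(1+\Lambda)\|\psi'\|_\infty$ to $|\mu_{jt}|$. Thus $|\mu_{jt}|=O(1)$, and (9) gives $\mu_{jt}\ge1$ whenever $\xi_{jt}\in[1,2]$.

The $x_t$ part of $g_j$ is $\nabla\operatorname{pen}(x_t^j)-\mu_{jt}\nabla\xi_{jt}$. If $\|g_j\|\le1$, it follows that $\|x^j_t\|\le R_0$ for an absolute constant $R_0$.

Suppose in addition that $\xi_{jt}\le2$ and $\mu_{jt}\ge0$, and set $v=4\mathbf e_{J_{jt}}-x_t^j$. Convexity gives $\langle\nabla\operatorname{pen},v\rangle\le0$. Concavity of $\xi_{jt}$ gives $\langle\nabla\xi_{jt},v\rangle\ge8-\sqrt{17}-2\ge1$. Therefore
$$
\mu_{jt}\le(R_0+4)\|g_j\|. \tag{14}
$$

Choose $0<c_0\le1/(2\Lambda)$ with $(R_0+4)c_0<\gamma\operatorname{sech}^2(3R_0+1)$, and put $c_*=c_0/\sqrt\Lambda$. Assume for a contradiction that $\mathcal W\le c_*^2$.

Let $\mathcal J$ be the set of models with $\|g_j\|\le c_0$ and $\xi_{jN}\le0$. At most $2m/\Lambda$ models lie outside $\mathcal J$. For $j\in\mathcal J$, (14) rules out $\xi_{jt}\in[1,2]$ for every $t$. Let $t_j$ be the first stage with $\xi_{jt_j}<1$. In a neighborhood of model $j$, we have $a_{jt_j}=1$ and all other $a_{jt}=0$.

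*Step 2: some model receives almost all of its key.* Among free assignments, $p$ maximizes
$$
\sum_{j,l}p_{jl}\big(\sqrt k\,z^j_l+\Lambda^2f_{jl}\big).
$$
Form a competitor $p'$ as follows. Send each type in $\bigcup_{j\in\mathcal J}S_{jt_j}$ to a model in $\mathcal J$ whose current key contains it, and fill the remaining capacity arbitrarily. This is feasible because $r\le k$.

By (13), $\sum_j\|z^j\|\le2m$. Since $\|p_j-p'_j\|\le\sqrt{2k}$, the linear parts of the two objective values differ by at most $3km$. Optimality and (12) give
$$
\sum_{j,l}p_{jl}f_{jl}\ge r|\mathcal J|-\frac{2rm}\Lambda-\frac{3rm}\Lambda .
$$
Each model outside $\mathcal J$ contributes at most $r$ to the left side. Hence
$$
\sum_{j\in\mathcal J}\big(r-p_j(S_{jt_j})\big)\le\frac{7rm}\Lambda.
$$
As $|\mathcal J|\ge m/2$, some $j\in\mathcal J$ has $r-p_j(S_{jt_j})\le14r/\Lambda$.

*Step 3: that model is pushed forward.* For this $j$, (13) gives $\|z^j\|^2\le(1+1/\Lambda)^2\le1.1$ and
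$$
\sum_{l\in S_{jt_j}}(\sqrt k\,z_l^j-1)^2\le2\cdot\frac{14r}\Lambda+\frac{2k}{\Lambda^2}=\frac{30r}\Lambda\le\frac r{2000}.
$$
Thus $\kappa_{jt_j}=1$. Since $|\xi_{jt_j}|\le3R_0+1$, we get $\mu_{jt_j}\ge\gamma\operatorname{sech}^2(3R_0+1)$. This contradicts (14) and the choice of $c_0$. ∎

### C.3 Each Stage Requires a Search

We first bound the chance of guessing a key. Fix $z$ with $\|z\|^2<1.2$, since otherwise $\kappa_{jt}(z)=0$. The set $Z=\{l:\sqrt kz_l\ge0.9\}$ has size at most $1.5k$, and $\kappa_{jt}(z)>0$ implies $|S_{jt}\cap Z|\ge0.9r$.

This intersection size is a sum of $r$ independent Bernoulli variables with total mean at most $1.5r/m$. The Chernoff–Hoeffding bound gives
$$
\Pr[\kappa_{jt}(z)>0]\le\exp\big(-r\,\mathrm{KL}(0.9\,\|\,1.5/m)\big)\le m^{-c_1r}. \tag{15}
$$
Here $c_1>0$ is absolute, because $\mathrm{KL}(0.9\,\|\,1.5/m)/\log m$ is positive for $m\ge2$ and tends to $0.9$.

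**Lemma 6 (Slow Progress).** Let $q=\lfloor c_1r/4\rfloor\ge22$, $M=qm^2N/(2\Lambda)$ and $D\ge48mN(M+m)$. Consider any algorithm making at most $M$ evaluations. With probability at least $7/8$, all but at most $m/\Lambda$ indices $j$ satisfy $\xi_{jN}\le0$ at every output model.

*Proof.* Fix the algorithm's random seed. We run it against a modified oracle, extending it arbitrarily to impossible transcripts while keeping its budget.

*The modified oracle.* Each chain $j$ has a counter, initially $1$. Charge a query to an index $j\in[m]$ nearest to $y/Y$; no other chain affects its answer. If the counter of $j$ is $t\le N$, answer with the value and gradient obtained by replacing $\omega_{js}$ and $\psi(\xi_{js}/3)$ with zero for all $s\ge t$.

Call the query a *hit* if $\kappa_{jt}(z)>0$, and advance the counter after a hit. Once the counter reaches $N+1$, the chain is *finished* and its answers are exact.

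If the query is not a hit, then $\kappa_{jt}$ and its gradient vanish. In that case the answer does not depend on $J_{jt}$ or on later stages of chain $j$. It depends on $S_{jt}$ only through whether the queried type belongs to $S_{jt}$.

*Agreement with the true oracle.* Points chosen while counter $j$ is at most $s$ do not depend on $J_{js}$. For a fixed point, $\xi_{js}>0$ requires $(x_s)_{J_{js}}>\|x_s\|/2$, which holds for at most three indices.

Take a union bound over the $mN$ stages and the at most $M+m$ queries and output models. Except with probability $3mN(M+m)/D\le1/16$, each such point has $\xi_{js}\le0$ for all $j$ and all $s$ at or beyond counter $j$. On this event the modified and true answers coincide. Every unfinished chain $j$ then has $\xi_{jN}\le0$ at all outputs.

*Length of a stage.* Put $h=qm$. Call stage $(j,t)$ *short* if it is reached and ends within $h$ queries charged to $j$. Condition on all randomness except $S_{jt}$. A query of this stage is a *discovery* if its type lies in $S_{jt}$ and has not yet been queried in this stage.

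Until the hit, the run is determined by the times of the discoveries. Each $q$-element set of times in $[h]$ thus determines $q$ distinct types, if it can occur at all. These types all lie in the key with probability at most $(\Lambda m)^{-q}$. So the probability of $q$ discoveries within $h$ queries is at most
$$
\binom hq(\Lambda m)^{-q}\le(e/\Lambda)^q.
$$

With fewer discoveries, a hit within $h$ queries is determined by its own time and the earlier discovery times. There are at most $\sum_{i\le q}\binom hi\le(em)^q\le m^{3q}$ candidates. By (15), each is a hit with probability at most $m^{-4q}$. Altogether, a stage is short with probability at most $(e/\Lambda)^q+m^{-q}\le2^{1-q}$.

*Counting finished chains.* By Markov's inequality, at most $mN/(2\Lambda)$ stages are short, except with probability $2\Lambda\cdot2^{1-q}\le1/16$. At most $M/h=mN/(2\Lambda)$ other stages can be completed. Hence at most $m/\Lambda$ chains are finished. ∎

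### C.4 Proof of Theorem 3

Put $a=\epsilon/c_*$ and $\lambda=C_0a/\nu$, and choose
$$
N=\Big\lfloor\frac{\nu\Delta}{C_0^2a^2}\Big\rfloor,\qquad
r=\Big\lfloor\min\Big\{\frac n{2\Lambda m},\ \frac{G^2}{C_0^2a^2}\Big\}\Big\rfloor .
$$
If the constant $C$ in the theorem is large enough, then $N\ge1$, $q\ge22$ and $r\ge3\Lambda\log(4N)$. Choose $D$ as in Lemma 6, and choose $Y$ as in Lemma 4 with $\Delta'=\Delta/(a\lambda)$.

Replace every loss $L$ by
$$
a\lambda\big[L(\cdot/\lambda)+C_0(N+r)/2\big],
$$
and multiply the initial models by $\lambda$. By Lemma 3, the new losses are nonnegative and $\nu$-smooth, and their gradients differ by at most $aC_0\sqrt r\le G$. Also $F_0-\inf F\le a\lambda C_0N\le\Delta$ and $F_0\le(\Delta+G^2/\nu)/2$.

An $\epsilon$-solution corresponds to a point of the unscaled instance with $F\le\Delta'$ and $\mathcal W\le c_*^2$. Suppose an algorithm makes at most $M$ evaluations. With probability at least $1-1/16-1/8>3/4$, the keys are spread and the conclusion of Lemma 6 holds. Lemmas 4 and 5 then show that the output is not an $\epsilon$-solution. Finally,
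$$
M=\frac{qm^2N}{2\Lambda}\ge c\,m\min\Big\{n,\ \frac{mG^2}{\epsilon^2}\Big\}\frac{\nu\Delta}{\epsilon^2}
$$
for an absolute constant $c>0$. ∎
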